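# Square-Root Regret in Online Distributionally Robust Markov Games without the Joint Action Space

Claude

*Autonomous unpublished manuscript*

## Abstract

In a distributionally robust Markov game (DRMG), each agent values a policy by its worst-case return over a set of transition kernels. Farhat et al. (2026) gave $\sqrt K$ regret bounds for learning such games from $K$ episodes of interaction. Their bounds grow with the number $A$ of joint actions, hence exponentially with the number of agents, and they asked whether this can be avoided. We show that it can for every fixed horizon. Under total variation (TV) or Kullback–Leibler (KL) uncertainty, we obtain $\tilde O(\sqrt K)$ regret for correlated and coarse correlated equilibria, with polynomial dependence on the number of agents.

A second algorithm covers arbitrary horizons $H$ and Nash equilibria. With $S$ states and radius $\rho$, its regret is $\tilde O(\sqrt{\min\{H,1/\rho\}^3SAK})$ under TV and $\tilde O(\sqrt{H^3\Lambda^{H-1}SAK})$ under KL. Here $\Lambda$ is an explicit constant, and we show that it is the best possible base of the exponential.

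## 1 Introduction

Multi-agent policies are often deployed under dynamics that differ from those seen in training. DRMGs account for this by evaluating each agent against the least favorable kernel near a nominal one. Without a simulator, agents must learn from trajectories of the nominal environment. The natural cost of learning is then the sum of the equilibrium gaps of the policies they execute.

Farhat, Ghosh, Atia and Wang (2026) study this cost in general-sum games with $m$ agents, $S$ states, horizon $H$ and $A=\prod_iA_i$ joint actions. Let $\rho_{\min}$ be the smallest uncertainty radius, $L=\min\{H,1/\rho_{\min}\}$, and $P^\star_{\min}$ the smallest positive nominal transition probability. Their main results (Theorems 4 and 5 there) state the regret bounds

$$
\tilde O\big(\sqrt{LH^2SAK}\big)\ \ \text{(TV)},\qquad 
\tilde O\Big(\sqrt{H^4e^{2H^2}SAK/(\rho_{\min}^2P^\star_{\min})}\Big)\ \ \text{(KL)}. \tag{1}
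$$

They leave open whether $A$ can be removed, and argue that it may be necessary. There are two obstacles. A worst-case expectation is nonlinear in the kernel, so estimating it requires repeating the same joint action. Moreover, an episode spent on such a repetition may be far from equilibrium, and the regret charges for it. This leads to our question:

***Can online robust learning keep the $\sqrt K$ rate without paying for the joint action space?***

Our contributions are as follows.

**Square-root regret without the joint action space.** For every fixed horizon, we obtain $\tilde O(\sqrt K)$ regret for robust correlated and coarse correlated equilibria, with polynomial dependence on $S$ and $\sum_iA_i^2$ (Theorem 2). The uncertainty sets and the regret are those of (1). The main tool is a procedure that concentrates play on fewer and fewer joint actions while almost preserving every agent's value and incentives.

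**Sharper bounds for every horizon.** For Nash, correlated and coarse correlated equilibria, we replace $LH^2$ in (1) by $L^3$, and the whole KL factor by $H^3\Lambda^{H-1}$ (Theorem 3). The bounds hold for every $K$, with no lower-order terms.

**Hardness under KL uncertainty.** The base $\Lambda$ cannot be reduced (Theorem 1). This also shows that the KL bound in (1) cannot hold as stated when $P^\star_{\min}$ is very small.

## 2 Problem Formulation

### 2.1 Distributionally Robust Markov Games

Agent $i\in[m]$ has an action set $\mathcal A_i$ of size $A_i$. We write $\mathcal A=\prod_i\mathcal A_i$ and $d=\sum_iA_i^2$, and assume $H,d\ge2$. The rewards $r_{i,h}(s,a)\in[0,1]$ are deterministic and known, as in the planning step of Farhat et al. A *cell* is a triple $c=(h,s,a)$ with $h<H$. Its unknown nominal transition law is $P_c=P_h^\star(\cdot|s,a)$.

Each agent has a separate uncertainty set at every cell. We consider two models.

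* **Model (F).** The set is $\{Q\ll P_c:\mathbb E_{P_c}f(dQ/dP_c)\le\rho_i\}$, where $f$ is convex and continuous on $[0,\infty)$ and $f(1)=0$. KL is the case $f(t)=t\log t$.
* **Model (TV).** The set is $\{Q:\frac12\|Q-P_c\|_1\le\rho_i\}$, with $\rho_i\in(0,1]$. As in Assumption 3 of Farhat et al., each agent has a nonempty set of *failure states*, which give it zero reward and which the nominal kernel never leaves.

**Robust value functions.** For a Markov joint policy $\pi$, let $V_{i,h}^\pi$ and $Q^\pi_{i,h}$ be agent $i$'s worst-case value functions. For a probability measure $P$, define the sets of weights

$$
\mathcal W_i(P)=\begin{cases}\{w\ge0:\ \mathbb E_Pw=1,\ \mathbb E_Pf(w)\le\rho_i\}&\text{in (F)},\\ \{0\le w\le1:\ \mathbb E_Pw=1-\rho_i\}&\text{in (TV)},\end{cases}
$$

and put $\sigma_{i,c}[V]=\min_{w\in\mathcal W_i(P_c)}\mathbb E_{P_c}[wV]$. The robust Bellman equations (Appendix B) are $Q^\pi_{i,H}=r_{i,H}$ and

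$$
Q^\pi_{i,h}(s,a)=r_{i,h}(s,a)+\sigma_{i,(h,s,a)}[V^\pi_{i,h+1}],\qquad V^\pi_{i,h}(s)=\mathbb E_{a\sim\pi_h(s)}Q^\pi_{i,h}(s,a). \tag{2}
$$

Two constants describe the weights.

* $\omega\ge1$ is an upper bound on all weights in all the sets $\mathcal W_i(P_c)$. We may take $\omega=1$ in (TV) and $\omega=1/P^\star_{\min}$ in (F).
* In (F), $\Lambda=\max_{i,c}\max_{w\in\mathcal W_i(P_c)}\mathbb E_{P_c}w^2$.

**Solutions to DRMGs.** The gap of $\pi$ at $s$ is

$$\mathrm{gap}(\pi,s)=\max_i\max_{\pi'}\big(V^{\pi'}_{i,1}-V^\pi_{i,1}\big)(s),$$

where $\pi'$ ranges over the deviations of agent $i$. For coarse correlated equilibrium (CCE), these are the policies $\pi_i'\times\pi_{-i}$. Nash equilibrium (NE) has the same deviations and requires $\pi$ to be a product policy. For correlated equilibrium (CE), the deviations are the policies $\phi\diamond\pi$, which replace the recommendation $a_i$ by $\phi_{h,s}(a_i)$. By (2), best responses can be taken deterministic, so the CCE gap is at most the CE gap.

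**Online learning in DRMGs.** The initial states $s_1^k$ form an arbitrary sequence fixed in advance. In episode $k$, the learner chooses a Markov joint policy $\pi^k$ and executes it in the nominal environment. Actions are drawn with fresh randomness, so all exploration is part of $\pi^k$. The regret is

$$\mathrm{Regret}(K)=\sum_{k=1}^K\mathrm{gap}(\pi^k,s_1^k).$$

**Notation.** $C$ denotes an absolute constant that may change from line to line. For a confidence level $\delta\in(0,1)$ and a sufficiently large absolute constant $c_0$, let

$$\iota=c_0\log(2dSHK/\delta),\qquad \iota_A=c_0\log(2mSAHK/\delta).$$

Write $F_{P,V}(t)=P(V\le t)$. For a distribution function $F$ on $[0,H]$, let

$$
\sigma_i(F)=\inf_{w\in\mathcal W_i(\mathrm{Unif}[0,1])}\int_0^H\!\!\int_{F(t)}^1w(u)\,du\,dt, \tag{3}
$$

and let $\sigma_i^\omega(F)$ be the same infimum restricted to $w\le\omega$. Both equal $\sigma_{i,c}[V]$ when $F=F_{P_c,V}$ (Lemma 5). All ties are broken by fixed measurable rules.

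## 3 Optimistic Robust Value Iteration

### 3.1 Cut-RVI: Avoiding the Joint Action Space

At step $H$, Cut-RVI plays a CE of the known rewards in each state, and $\bar V_{i,H}$ is its value. Each pair $(h,s)$ with $h<H$ is controlled by a *solver*. A solver is created with frozen continuation values $\bar V_{i,h+1}\in[0,H-h]^S$. It faces the one-shot game

$$u_i(a)=\big(r_{i,h}(s,a)+\sigma_{i,(h,s,a)}[\bar V_{i,h+1}]\big)/H\in[0,1].$$

A *sample* is a joint action together with the resulting next state $s'$. Given a batch of samples, we form $\hat u_i(a)$ by replacing the robust expectation with $\sigma_i^\omega(\hat F)$. Here $\hat F$ is the empirical distribution function of $\bar V_{i,h+1}(s')$ over the samples with action $a$. If there are no such samples, $\hat u_i(a)=0$.

A *swap* is a triple $z=(i,b,b')$ with $b,b'\in\mathcal A_i$, so there are $d$ swaps. Let $z(a)=(b',a_{-i})$ if $a_i=b$, and $z(a)=a$ otherwise. The gain from the swap is $g_z(a)=u_i(z(a))-u_i(a)$. We extend functions on $\mathcal A$ linearly to distributions, and write $\Delta_d$ for the simplex over swaps.

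**Stage 1: Columns.** A *column* is specified by some $\lambda\in\Delta_d$ with positive coordinates. For each $i$, choose a distribution $x_i$ on $\mathcal A_i$ that is stationary for the rates $\lambda_{i,b,b'}$:

$$\sum_bx_i(b)\lambda_{i,b,b'}=x_i(b')\sum_b\lambda_{i,b',b}\quad\text{for all }b'. \tag{4}$$

Let $x=\prod_ix_i$. Let $G$ be the Markov kernel on $\mathcal A$ that applies a random swap $z\sim\lambda$. With $\gamma=1/(4d)$, define the *cluster* of $a$ and the *feature vector* of $a$ by

$$\nu_a=(1-\gamma)\sum_{r\ge0}\gamma^r\,G^r(a,\cdot),\qquad \psi(a)=\big((u_i(a))_i,\ (\lambda_zg_z(a))_z\big)\in[-1,1]^{m+d}.$$

**Stage 2: Thinning.** Each column runs the following procedure with $n=1,2,4,\dots$ in turn.

> **Thin$(n)$.** Draw $n$ independent joint actions from $x$. Their clusters are the *nodes* of level $0$. For $l=0,\dots,\log_2n$:
>
> 1. Let $\mu^l$ be the average of the $n2^{-l}$ nodes of level $l$. Collect $n$ new samples with actions drawn from $\mu^l$. Compute $\hat u$ from this batch, and define $\hat\psi$ by substituting $\hat u$ for $u$ in $\psi$.
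> 2. If there is only one node, return $\hat\psi(\mu^l)$.
> 3. Otherwise, pair up the nodes. Write the average of a pair as a mixture of clusters, $\bar\mu=\sum_{e=1}^t\beta_e\nu_e$ with $\beta_e>0$. Independently for each pair, draw a random vertex $\xi$ of
> $$\Big\{\xi\in[0,2]^t:\ \sum_e\xi_e=t,\ \ \sum_e\xi_e\beta_e=1,\ \ \sum_e\xi_e\beta_e\hat\psi(\nu_e)=\hat\psi(\bar\mu)\Big\}$$
> with $\mathbb E\xi=\mathbf 1$. The mixture $\sum_e\xi_e\beta_e\nu_e$ is a node of level $l+1$.

The random vertex exists because the polytope contains $\mathbf 1$.

Suppose column $j$, with data $(\lambda^j,x^j,\psi^j)$, is running Thin$(n_j)$. Let $\mu_j$ be the distribution from which it currently wants samples. Write its last returned vector as $((\hat u_{j,i})_i,(\lambda^j_z\hat g_{j,z})_z)$, taking this vector to be zero if $n_j=1$. Put

$$
\kappa=200\,\omega d^{3/2}\iota^{5/2},\qquad \epsilon_j=\frac{3\kappa}{\sqrt{n_j}},\qquad R_j(\lambda)=\sum_z\frac{\lambda_z}{\lambda^j_z},\qquad U_j(\lambda)=\langle\lambda,\hat g_j\rangle+\epsilon_jR_j(\lambda).
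$$

**Stage 3: Mixing or cutting.** A solver starts with no columns. At its creation, and whenever a call to Thin returns, it looks for a distribution $\alpha$ over its columns such that

$$
\max_{\lambda\in\Delta_d}\sum_j\alpha_jU_j(\lambda)\ \le\ \theta:=20d^3\sum_j\alpha_j\epsilon_j+\frac1K. \tag{5}
$$

If there is none, it adds the column specified by the centroid of

$$\widehat{\mathcal K}=\{\lambda\in\Delta_d:\ U_j(\lambda)\ge0\text{ for all current columns }j\}$$

and tries again. If $\widehat{\mathcal K}$ has zero volume, or more than $d\iota$ columns would be needed, the algorithm aborts and plays arbitrarily. Once $\alpha$ is found, the solver reports

$$\bar v_i=\sum_j\alpha_j\hat u_{j,i}+2d\theta,$$

and $\bar V_{i,h}(s)$ is $H\bar v_i$ clipped to $[0,H-h+1]$.

**Stage 4: Execution and restarts.** The policy at $(h,s)$ is $\pi^k_h(s)=\sum_j\alpha_j\mu_j$. On a visit, the solver draws $j\sim\alpha$ and $a\sim\mu_j$, and passes the sample to column $j$. After the episode, steps $h=H-1,\dots,1$ are updated in that order. If any entry of $\bar V_{\cdot,h+1}$ has changed, all $S$ solvers of step $h$ are replaced by new ones.

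### 3.2 Holdout-RVI: Arbitrary Horizons

Let $\zeta(u)=\arcsin\sqrt u$, and define

$$\mathrm{dist}_V(P,P')=\sup_t\big|\zeta(F_{P,V}(t))-\zeta(F_{P',V}(t))\big|.$$

**Stage 1: Data splitting.** A fair coin labels each episode as *training* or *holdout*. Let $N_c$ be the number of training visits to $c$ so far. If $N_c<8\iota_A$, set $n_c=0$. Otherwise, let $n_c$ be the largest power of two not exceeding $N_c/4$. Let $\hat P_c$ and $\tilde P_c$ be the empirical laws of the first $n_c$ training samples and the first $n_c$ holdout samples at $c$. The algorithm aborts if there are too few holdout samples.

**Stage 2: Optimistic planning.** Each cell keeps a multiplier $B_c$, initially $B_0=2\iota_A^2$ and never reset. Before each episode, set $\bar Q_{i,H}=r_{i,H}$ and work backwards. At a cell $c=(h,s,a)$ with $n_c=0$, set $\bar Q_{i,h}(s,a)=H$. At any other cell, double $B_c$ as often as needed to ensure

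$$\max_i\mathrm{dist}_{\bar V_{i,h+1}}(\hat P_c,\tilde P_c)\le\sqrt{B_c/n_c}. \tag{6}$$

Then set $\bar Q_{i,h}(s,a)=\min\{H,\ r_{i,h}(s,a)+\sigma_i(F^+)\}$, where

$$F^+(t)=\sin^2\Big[\Big(\zeta\big(F_{\hat P_c,\bar V_{i,h+1}}(t)\big)-2\sqrt{B_c/n_c}\Big)_+\Big],\qquad 0\le t<H .$$

At every $(h,s)$, let $\pi_h(s)$ be an NE, CE or CCE of the game $(\bar Q_{i,h}(s,\cdot))_i$, and let $\bar V_{i,h}(s)=\mathbb E_{a\sim\pi_h(s)}\bar Q_{i,h}(s,a)$.

**Stage 3: Execution.** Execute $\pi$. In model (TV), the algorithm is applied to the game truncated to its first $H'=\min\{H,1+\lceil\rho_{\min}^{-1}\log(KH)\rceil\}$ steps, and a fixed product policy is used afterwards.

## 4 Hardness of Online Learning

KL sets preserve supports, but they can make a rare trajectory important. Let $\mathrm{kl}$ be the divergence between Bernoulli laws. For $0<\rho<\log(1/p)$, let $q\in(p,1)$ solve $\mathrm{kl}(q,p)=\rho$, and put

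$$\Lambda(\rho,p)=\frac{q^2}p+\frac{(1-q)^2}{1-p}.$$

Every KL game with radii at most $\rho$ and $P^\star_{\min}\ge p$ has $\Lambda\le\Lambda(\rho,p)$ (Lemma 6).

**Theorem 1.** *Let $p\le1/4$, $0<\rho<\log(1/p)$ and $K\ge p^{1-H}$. For every algorithm there is a KL game with radius $\rho$, $H+1$ states and $P^\star_{\min}=p$ on which, for each of NE, CE and CCE,*

$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{1-q}8\sqrt{\frac{p\,\Lambda(\rho,p)^{H-2}K}H}.$$

Take $H=5$, $\rho=1$ and $K=\lceil p^{-4}\rceil$, and let $p\to0$. Then $q=\Theta(1/\log(1/p))$, and the lower bound is $\tilde\Omega(\sqrt K/p)$. The KL bound in (1), with $\delta=1/K$, would give $\tilde O(\sqrt{K/p})$. So that bound needs an additional hypothesis. Its proof contains a factor $\exp(H^2/\underline\eta)$, where $\underline\eta$ is a lower bound on a dual variable, and its statement omits the dependence on $\underline\eta$.

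## 5 Theoretical Guarantees

### 5.1 Regret Bound without the Joint Action Space

**Theorem 2.** *In either model, with probability at least $1-\delta$, Cut-RVI satisfies*

$$
\mathrm{Regret}_{\sf CCE}(K)\le\mathrm{Regret}_{\sf CE}(K)\le C\,H\,\omega\,d^6\iota^4\,\big(\omega+\iota\sqrt{2Sd}\big)^{H-2}\sqrt{SK}.
$$

*Here $d=\sum_iA_i^2$. One may take $\omega=1$ for TV and $\omega=1/P^\star_{\min}$ for KL.*

For example, consider TV uncertainty with two actions per agent and a fixed horizon. The regret is $\tilde O(m^{5+H/2}S^{(H-1)/2}\sqrt K)$, whereas (1) grows as $2^{m/2}\sqrt{SK}$. The coefficient of $\sqrt K$ remains $e^{o(m)}$ whenever $H\log(mS\iota)=o(m)$.

Three observations drive the proof.

1. At level $l$ of Thin, a node receives about $2^l$ samples, so its features are known to accuracy about $2^{-l/2}$. Rounding preserves the estimated features and is unbiased. Averaging over $n2^{-l}$ nodes therefore leaves an error of order $n^{-1/2}$ at every level.
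2. A cluster gives enough weight to its own unilateral deviations for their payoffs to be estimated. Yet it is statistically no larger than a constant number of joint actions.
3. A volume argument bounds the number of columns. The reported values therefore change rarely, which limits the restarts at earlier steps.

### 5.2 Regret Bounds for Arbitrary Horizons

**Theorem 3.** *For each of NE, CE and CCE, and for every $K$, with probability at least $1-\delta$, Holdout-RVI satisfies*

$$
\mathrm{Regret}(K)\le\begin{cases}C\iota_A^4\sqrt{L^3SAK}&\text{in (TV)},\\[2pt] C\iota_A^{5/2}\sqrt{H^3\Lambda^{H-1}SAK}&\text{in (F)}.\end{cases}
$$

*For KL, $\Lambda\le\min\{1/P^\star_{\min},\ 1+\max_i\rho_i/P^\star_{\min}\}$. The algorithm needs to know neither $\Lambda$ nor $P^\star_{\min}$.*

Under TV, this improves (1) by a factor $H/L$, up to logarithms. Under KL with fixed $P^\star_{\min}$, it reduces the dependence on the horizon from $e^{H^2}$ to $e^{O(H)}$, with the optimal base.

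When $\Lambda=1+O(1/H)$, the bound is $\tilde O(\sqrt{H^3SAK})$. This is the minimax rate of an ordinary MDP with $A$ actions (Domingues et al., 2021).

### 5.3 Sample Complexity

Dividing the regret bounds by $K$ gives the following.

**Corollary 4.** *With probability at least $1-\delta$, the average gap of the executed policies is at most $\varepsilon$ for the following choices of $K$.*

* *Cut-RVI with fixed $H$, for CE and CCE: $K=\tilde O(\mathrm{poly}(d,S,\omega)/\varepsilon^2)$.*
* *Holdout-RVI, for NE, CE and CCE: $K=\tilde O(L^3SA/\varepsilon^2)$ in (TV), and $K=\tilde O(H^3\Lambda^{H-1}SA/\varepsilon^2)$ in (F).*

## 6 Comparison with Prior Works and Discussion

| Work | Setting | Equilibria | Regret, up to logarithms |
|---|---|---|---|
| Liu et al. (2021) | non-robust | NE, CE, CCE | $\sqrt{H^4S^2AK}$ |
| Lu et al. (2024) | TV | single agent | $\sqrt{LH^2SAK}$ |
| Farhat et al. (2026) | TV | NE, CE, CCE | $\sqrt{LH^2SAK}$ |
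| Farhat et al. (2026) | KL | NE, CE, CCE | as in (1); see Section 4 |
| **Theorem 3** | TV | NE, CE, CCE | $\sqrt{L^3SAK}$ |
| **Theorem 3** | $f$-divergence | NE, CE, CCE | $\sqrt{H^3\Lambda^{H-1}SAK}$ |
| **Theorem 2** | both, fixed $H$ | CE, CCE | $\mathrm{poly}(d,S,\omega)\sqrt K$ |

The closest result to Theorem 2 is that of Wang (2026), who removes $A$ for robust CCE under the same rectangular TV sets. That result uses a generative model and needs order $\varepsilon^{-4}$ samples. It is polynomial in the horizon, which Theorem 2 is not. Theorem 2 needs no simulator, has the $\varepsilon^{-2}$ rate, and charges for every episode.

Other results that remove $A$ change the model. Shi et al. (2024) and Jiao and Li (2024) use different uncertainty sets. Ma et al. (2023) restrict the radius. The online protocol of Gai and Shi (2026) samples from kernels inside the uncertainty set. Ghosh et al. (2026) bound the same regret as we do, in terms of a complexity coefficient of a function class.

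The linear dependence on $S$ in Theorem 3 needs an argument specific to general-sum games. Optimism must hold against the best response to $\pi^k_{-i}$, whose value function depends on the data. Farhat et al. apply a concentration inequality for fixed functions to this value function, and their union bound does not cover the dependence. The holdout test (6) resolves this, and we do not rely on their bounds. The further step from $H$ to $L$ under TV is a simple truncation.

Our results have limits. Both algorithms are centralized, and we make no claim about running time. Cut-RVI needs a valid bound $\omega$, and its regret is exponential in $H$. It does not cover NE, for which exponential query lower bounds are known even in one-shot games (Rubinstein, 2016).

## 7 Conclusion

For a fixed horizon, robust correlated equilibria can be learned online with $\sqrt K$ regret and polynomial dependence on the number of agents. Thus the nonlinearity of the robust Bellman operator does not by itself force exploration of the joint action space. For arbitrary horizons, a holdout test gives sharper TV and KL bounds for all three equilibrium notions. This paper does not determine the best dependence on $H$ among $\sqrt K$ bounds that are polynomial in the number of agents.

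## References

- Beck, J., Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics* 3.
- Chazelle, B., Matoušek, J. (1996). On linear-time deterministic algorithms for optimization problems in fixed dimension. *Journal of Algorithms* 21.
- Deville, J.-C., Tillé, Y. (2004). Efficient balanced sampling: the cube method. *Biometrika* 91.
- Domingues, O. D., Ménard, P., Kaufmann, E., Valko, M. (2021). Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*.
- Du, Y., Wang, S., Huang, L. (2023). Provably efficient risk-sensitive reinforcement learning: iterated CVaR and worst path. arXiv:2206.02678.
- Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. arXiv:1506.02629.
- Farhat, Z. U., Ghosh, D., Atia, G. K., Wang, Y. (2026). Sample-efficient distributionally robust multi-agent reinforcement learning via online interaction. *ICLR*; arXiv:2508.02948.
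- Gai, J., Shi, L. (2026). Taming the curses of multiagency in robust Markov games with large state space through linear function approximation. arXiv:2605.03125.
- Ghosh, D., Atia, G. K., Wang, Y. (2025). ORVIT: near-optimal online distributionally robust reinforcement learning. arXiv:2508.03768.
- Ghosh, D., Atia, G. K., Wang, Y. (2026). Interactive distributionally robust multi-agent learning with general function approximation. arXiv:2609.32048.
- Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics* 10.
- Hart, S., Schmeidler, D. (1989). Existence of correlated equilibria. *Mathematics of Operations Research* 14.
- He, Y., Liu, Z., Wang, W., Xu, P. (2025). Sample complexity of distributionally robust off-dynamics reinforcement learning with online interaction. *ICML*; arXiv:2511.05396.
- Iyengar, G. (2005). Robust dynamic programming. *Mathematics of Operations Research* 30.
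- Jiao, Y., Li, G. (2024). Minimax-optimal multi-agent robust reinforcement learning. arXiv:2412.19873.
- Jin, C., Liu, Q., Wang, Y., Yu, T. (2021). V-learning: a simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555.
- Keramati, R., Dann, C., Tamkin, A., Brunskill, E. (2020). Being optimistic to be conservative: quickly learning a CVaR policy. *AAAI*.
- Liu, Q., Yu, T., Bai, Y., Jin, C. (2021). A sharp analysis of model-based reinforcement learning with self-play. *ICML*.
- Lu, M., Zhong, H., Zhang, T., Blanchet, J. (2024). Distributionally robust reinforcement learning with interactive data collection: fundamental hardness and near-optimal algorithms. arXiv:2404.03578.
- Ma, S., Chen, Z., Zou, S., Zhou, Y. (2023). Decentralized robust V-learning for solving Markov games with model uncertainty. *JMLR* 24.
- Papadimitriou, C., Roughgarden, T. (2008). Computing correlated equilibria in multi-player games. *Journal of the ACM* 55.
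- Rubinstein, A. (2016). Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*.
- Shi, L., Gai, J., Mazumdar, E., Chi, Y., Wierman, A. (2024). Breaking the curse of multiagency in robust multi-agent reinforcement learning. arXiv:2409.20067.
- Wang, Y. (2026). Breaking the joint action space dependence in distributionally robust multi-agent reinforcement learning. arXiv:2611.32812.
- Wang, Y., Liu, Q., Bai, Y., Jin, C. (2023). Breaking the curse of multiagency: provably efficient decentralized multi-agent RL with function approximation. arXiv:2302.06606.
- Xu, W., Gao, X., He, X. (2023). Regret bounds for Markov decision processes with recursive optimized certainty equivalents. arXiv:2301.12601.
- Zhang, Z., Chen, Y., Lee, J. D., Du, S. S. (2024). Settling the sample complexity of online reinforcement learning. *COLT*.

## A Related Works

**Single-agent robust RL.** Lu et al. (2024) show that TV uncertainty can force linear regret, and that a vanishing minimal value removes this obstacle. He et al. (2025) bound the regret through a ratio of worst-case to nominal visitation probabilities. They also construct exponentially hard instances, so the role of Theorem 1 is to identify the base. Ghosh et al. (2025) state a single-agent version of the KL bound in (1).

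**Non-robust Markov games.** Jin et al. (2021) and Wang et al. (2023) avoid the joint action space. Their guarantees concern output policies and do not sum the gaps of all executed policies.

**Techniques.** Our proofs adapt several known ideas.

* The product distribution (4) is due to Hart and Schmeidler (1989). Using it as a separation oracle is the "ellipsoid against hope" method of Papadimitriou and Roughgarden (2008). Stage 3 of Cut-RVI is a noisy version with centroid cuts.
* Thin combines vertex rounding (Beck and Fiala, 1981), balanced sampling (Deville and Tillé, 2004) and merge-and-reduce (Chazelle and Matoušek, 1996). Clusters are personalized PageRank vectors of $G$.
* Holdout-RVI keeps the planning template of Liu et al. (2021) and Farhat et al. (2026). It adds the doubling-profile argument of Zhang et al. (2024), the description-length argument of Dwork et al. (2015), and optimism by shifting a distribution function (Keramati et al., 2020).
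* Unrolling the regret under distorted transition weights follows Du et al. (2023) and Xu et al. (2023).

## B DRMGs with $f$-Divergence Uncertainty Sets

For rectangular sets, worst-case values satisfy the Bellman recursion with the minimum of $\mathbb E_QV$ over the local set (Iyengar, 2005). In (F), this is (2).

In (TV), robust values are nonnegative and vanish at a failure state $s_f$. A weight $w$ gives the admissible law $wP_c+\rho_i\delta_{s_f}$, under which the mean of such a value function $V$ is $\mathbb E_{P_c}[wV]$. Conversely, if $Q$ is admissible, then $\min\{Q,P_c\}$ has mass at least $1-\rho_i$. Scaling it down gives a weight $w$ with $wP_c\le Q$. This proves (2).

Put $\chi_i=\Lambda-1$ in (F) and $\chi_i=\rho_i$ in (TV). Every $w\in\mathcal W_i(P_c)$ satisfies $\mathbb E_{P_c}(w-1)^2\le\chi_i$.

**Lemma 5.** *Let $V\in[0,H]^S$ and $F=F_{P_c,V}$. Then $\sigma_{i,c}[V]=\sigma_i(F)=\sigma_i^\omega(F)$. The infimum in (3) is attained by a nonincreasing $w$ with $\int_0^1(w-1)^2\le\chi_i$.*

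*Proof.* Order the states by $V$, and represent them by consecutive subintervals of $[0,1]$ of lengths $P_c(s')$. Then $V$ becomes the quantile function $F^{-1}$, and the objective in (3) is $\int_0^1wF^{-1}$ by Fubini's theorem.

A weight on states gives a feasible step function with the same objective. Conversely, averaging a feasible function over the subintervals gives a weight on states with the same objective; it is feasible by Jensen's inequality. Finally, rearranging an optimal step function in nonincreasing order preserves its distribution and cannot increase the objective. ∎

It is immediate from (3) that $\sigma_i$ is nonincreasing in $F$, and that

$$|\sigma_i^\omega(F)-\sigma_i^\omega(F')|\le\omega H\|F-F'\|_\infty. \tag{7}$$

**Lemma 6.** *For KL sets with radii at most $\rho$ and $P^\star_{\min}\ge p$, we have $\Lambda\le\min\{1/p,1+\rho/p\}$. If $0<\rho<\log(1/p)$, then also $\Lambda\le\Lambda(\rho,p)$.*

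*Proof.* Let $w=dQ/dP_c$ be feasible. Then $\mathbb Ew^2\le\max w\le1/p$. By Pinsker's inequality, $\mathbb E(w-1)^2\le\|Q-P_c\|_1^2/(2p)\le\rho/p$.

For the second claim, let $q(y)=\max\{y':\mathrm{kl}(y',y)\le\rho\}$. Joint convexity of $\mathrm{kl}$ makes this function concave, with $q(0)=0$, $q(p)=q$ and $q(1)=1$. A state of nominal mass $y\ge p$ therefore has weight at most $q(y)/y\le M:=q/p$.

Let $M'=(1-q)/(1-p)$. Let $\wp$ be the quadratic that is tangent to $f(t)=t\log t$ at $M'$ and agrees with $f$ at $M$. Its leading coefficient is positive. Since $f'''<0$, the interpolation remainder $f'''(\cdot)(t-M')^2(t-M)/6$ shows that $\wp\le f$ on $[0,M]$.

Let $w^*$ equal $M$ with probability $p$ and $M'$ otherwise. Then $\mathbb E\wp(w)\le\rho=\mathbb E\wp(w^*)$. Both variables have mean one, so $\mathbb Ew^2\le\mathbb E(w^*)^2=\Lambda(\rho,p)$. ∎

## C Proof of Theorem 1

One agent has two actions. Any other agents have no reward and no influence. During the first $H-2$ transitions, the state is a counter that starts at zero and increases by one with probability $p$, whatever the action. The kernel that increases it with probability $q$ is admissible.

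Let $P$ and $Q$ be the binomial laws of the final count under these two kernels. Then $\sum_jQ(j)^2/P(j)=\Lambda(\rho,p)^{H-2}$. Hence some $j^*$ satisfies

$$Q(j^*)^2/P(j^*)\ge\Lambda(\rho,p)^{H-2}/H .$$

Put $\epsilon^2=p/(4KP(j^*))$. Since $P(j^*)\ge p^{H-2}$, we have $\epsilon\le p$.

At step $H-1$, each count and action leads to a bad state with probability $p$, and otherwise to a good state. The exception is one *wrong* action at $j^*$, for which the probability is $p+\epsilon$. The only reward is $1$, in the good state at step $H$. The two choices of the wrong action give two games.

The best robust value is $1-q$. By concavity of the function $q(\cdot)$ from Lemma 6, $q(p+\epsilon)-q\ge(1-q)\epsilon$. A policy that takes the wrong action at $j^*$ with probability $y$ therefore has gap at least $Q(j^*)(1-q)\epsilon y$.

The KL divergence between the laws of the full interaction in the two games is at most $KP(j^*)\cdot2\epsilon^2/p=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. In one of the games, the expected average of $y$ over the episodes is thus at least $1/4$. Its expected regret is at least $KQ(j^*)(1-q)\epsilon/4$, which gives the claim. ∎

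## D Proof of the Regret Bound of Cut-RVI

### D.1 Proof of Theorem 2

There are at most $HS(K+1)$ solvers, each with at most $d\iota$ columns. A column receives at most $K$ samples, so it makes at most $\iota$ calls to Thin, all with $n\le2K$ and $1+\log_2n\le\iota$. By Lemma 8 and a union bound, every call succeeds with probability at least $1-\delta/2$. We work on this event, on which Lemma 9 applies to every solver.

**Step 1: Optimism.** Fix an episode, an agent $i$, and a modification $\pi'=\phi\diamond\pi^k$ by that agent. We claim that $V^{\pi'}_{i,h}\le\bar V_{i,h}$ for all $h$. This holds at step $H$. If it holds at step $h+1$, then (2) and Lemma 9 give

$$V^{\pi'}_{i,h}(s)\le Hu_i(\pi'_h(s))\le H\bar v_i.$$

Clipping preserves the inequality, because $V^{\pi'}_{i,h}\le H-h+1$.

**Step 2: The gap of one episode.** Let $\theta^k_h(s)$ be the current value of $\theta$ at $(h,s)$. Let $\Delta_h=\bar V_{i,h}-V^{\pi^k}_{i,h}$, which is nonnegative by Step 1, with $\Delta_H=0$. Apply the upper bound of Lemma 9, and bound $\sigma_{i,c}[\bar V_{i,h+1}]$ using a weight that is optimal for $V^{\pi^k}_{i,h+1}$. This gives

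$$\Delta_h(s)\le3dH\theta_h^k(s)+\omega\,\mathbb E[\Delta_{h+1}(s_{h+1})\mid s_h=s].$$

Writing $\mathbb E_k$ for the nominal expectation given the history before episode $k$, we obtain

$$\mathrm{gap}(\pi^k,s_1^k)\le3dH\sum_{h<H}\omega^{h-1}\,\mathbb E_k\theta_h^k(s_h^k). \tag{8}$$

**Step 3: Counting restarts.** Let $E_h$ be the number of generations of solvers at step $h$. Then $E_{H-1}=1$. Within one generation, $\bar V_{\cdot,h}$ changes only when a call to Thin returns, hence at most $Sd\iota^2$ times. So $E_{h-1}\le(1+Sd\iota^2)E_h$, and

$$E_h\le(2Sd\iota^2)^{H-1-h}.$$

**Step 4: Summing the errors.** Charge each sample the current $\epsilon_j$ of the column that receives it. A call to Thin$(n)$ uses at most $n\iota$ samples. A column that receives $t$ samples is therefore charged at most

$$\sum_{n=1,2,4,\dots\le2t}n\iota\cdot\frac{3\kappa}{\sqrt n}\le15\iota\kappa\sqrt t .$$

At step $h$, at most $SE_hd\iota$ columns share $K$ samples. By Cauchy–Schwarz, their total charge is at most $15\iota\kappa\sqrt{SE_hd\iota K}$.

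Each charge lies in $[0,3\kappa]$. By Azuma's inequality, with probability at least $1-\delta/2$, the sum of the $\mathbb E_k$-means of the charges exceeds the total charge by at most $3\kappa\sqrt{2K\iota}$, for every $h$. Given the state, the mean charge is $\sum_j\alpha_j\epsilon_j$. The definition of $\theta$ in (5) now yields

$$\sum_k\mathbb E_k\theta_h^k(s_h^k)\le C\omega d^5\iota^4\sqrt{SE_hK}.$$

Insert this into (8), and use $\sum_{h<H}\omega^{h-1}\sqrt{E_h}\le(\omega+\iota\sqrt{2Sd})^{H-2}$. ∎

### D.2 Key Lemmas

**Lemma 7 (Columns).** *Every column has the following properties.*

1. *$\langle\lambda,g(x)\rangle=0$ and $\mathbb E_{a\sim x}\nu_a=x$.*
2. *$\nu_aG\le4d\,\nu_a$ pointwise.*
3. *A mixture $\mu$ of $t$ clusters satisfies $\sum_a\sqrt{\mu(a)}\le2\sqrt t$.*

*Proof.* For each $i$ and any function $\varphi$ on $\mathcal A$, equation (4) gives

$$\sum_{b,b'}\lambda_{i,b,b'}\,x_i(b)\big[\varphi(b',x_{-i})-\varphi(b,x_{-i})\big]=0.$$

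Taking $\varphi=u_i$ and summing over $i$ gives $\langle\lambda,g(x)\rangle=0$. Taking the same $\varphi$ for all $i$ gives $xG=x$, and hence $\mathbb E_{a\sim x}\nu_a=x$.

Part 2 holds because $\gamma\nu_aG$ is the series defining $\nu_a$ without its first term.

For part 3, the distribution $G^r(a,\cdot)$ has at most $d^r$ atoms. Hence $\sum_{a'}\sqrt{\nu_a(a')}\le\sum_r(\gamma d)^{r/2}=2$. For a mixture with coefficients $\beta_e$, the sum is at most $2\sum_e\sqrt{\beta_e}\le2\sqrt t$. ∎

We say that a call to Thin$(n)$ *succeeds* if every $\psi(\mu^l)$ it forms, and the vector it returns (if any), are within $\kappa/\sqrt n$ of $\psi(x)$ in the sup norm.

**Lemma 8 (Thinning).** *Conditionally on the history at its start, a call with $n\le2K$ succeeds with probability at least $1-C\iota KdSe^{-\iota}$.*

*Proof.* The payoffs $u$ are fixed before the call starts. Each sample it receives is a fresh draw, whenever it arrives. If the call is interrupted, we complete it with independent auxiliary samples for the analysis.

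*Size of the nodes.* The polytope in Thin has $m+d+2\le4d$ equality constraints. A vertex therefore has at most $4d$ coordinates in $(0,2)$. Since $\sum_e\xi_e=t$, it has at most $t/2$ coordinates equal to $2$. By induction, a node of level $l$ uses at most $1+4dl\le4d\iota$ clusters, and a pair uses at most $8d\iota$.

*Estimation at one level.* Condition on the nodes of level $l$. We claim that, except with probability $n(1+2mS)e^{-\iota}$,

$$|\hat u_i(a)-u_i(a)|\le\eta(a):=3\omega\sqrt{\frac{\iota}{n\mu^l(a)}}\qquad\text{for all }i,a. \tag{9}$$

If $n\mu^l(a)<8\iota$, this is trivial. There are at most $n$ other actions. By the Chernoff bound, each of them is sampled at least $n\mu^l(a)/2$ times, except with probability $e^{-\iota}$. Conditionally on the sampled actions, (9) then follows from Lemma 13 and (7).

Under (9), every coordinate of $\hat\psi(a)-\psi(a)$ is at most $\eta(a)+(G\eta)(a)$ in absolute value. This is where the factor $\lambda_z$ in $\psi$ is used. By Lemma 7(2), every cluster $\nu$ of this level satisfies

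$$\|\hat\psi(\nu)-\psi(\nu)\|_\infty\le5d\,\eta(\nu). \tag{10}$$

*Rounding.* Condition also on a batch satisfying (9). Let $\mu'$ be the node made from a pair with average $\bar\mu$. The vector $\psi(\mu')-\psi(\bar\mu)$ has mean zero because $\mathbb E\xi=\mathbf1$. Since rounding preserves $\hat\psi$, this vector equals

$$\sum_e(\xi_e-1)\beta_e\,(\psi-\hat\psi)(\nu_e).$$

We have $|\xi_e-1|\le1$ and $n\mu^l\ge2^{l+1}\bar\mu$. By (10) and Lemma 7(3), its sup norm is at most

$$5d\,\eta(\bar\mu)\le15\,d\,\omega\sqrt{\iota\,2^{-(l+1)}}\sum_a\sqrt{\bar\mu(a)}\le85\,\omega d^{3/2}\iota\,2^{-(l+1)/2}.$$

The difference $\psi(\mu^{l+1})-\psi(\mu^l)$ is the average of $n2^{-(l+1)}$ independent vectors of this kind. By Hoeffding's inequality, except with probability $4de^{-\iota}$,

$$\|\psi(\mu^{l+1})-\psi(\mu^l)\|_\infty\le121\,\omega d^{3/2}\iota^{3/2}/\sqrt n .$$

*First and last levels.* Lemma 7(1) and Hoeffding's inequality give $\|\psi(\mu^0)-\psi(x)\|_\infty\le\sqrt{2\iota/n}$, except with probability $4de^{-\iota}$. At the last level, (10) and Lemma 7(3) give $\|\hat\psi(\mu^l)-\psi(\mu^l)\|_\infty\le60\,\omega d^{3/2}\iota/\sqrt n$. There are at most $\iota$ levels, so all these errors sum to at most $\kappa/\sqrt n$. ∎

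**Lemma 9 (Solver).** *If all calls of a solver succeed, then it never aborts. Moreover, its current policy $\pi$ and report $\bar v$ always satisfy*

$$\max_\phi u_i(\phi\diamond\pi)\le\bar v_i\le u_i(\pi)+3d\theta\qquad\text{for all }i.$$

*Proof.* The last vector returned by column $j$ is within $\epsilon_j$ of both $\psi^j(x^j)$ and $\psi^j(\mu_j)$. For $n_j\ge2$, this follows from the success of the current and previous calls, since $1+\sqrt2\le3$. For $n_j=1$ it is trivial. Hence, for $\mu\in\{x^j,\mu_j\}$ and all $\lambda\in\Delta_d$,

$$
|\hat u_{j,i}-u_i(\mu)|\le\epsilon_j,\qquad U_j(\lambda)-2\epsilon_jR_j(\lambda)\le\langle\lambda,g(\mu)\rangle\le U_j(\lambda). \tag{11}
$$

By (5) and (11), $g_z(\pi)\le\theta$ for every swap $z$. Therefore

$$u_i(\phi\diamond\pi)-u_i(\pi)=\sum_bg_{(i,b,\phi(b))}(\pi)\le d\theta.$$

Also $|\sum_j\alpha_j\hat u_{j,i}-u_i(\pi)|\le\theta$. These two facts give the stated inequalities.

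It remains to rule out an abort. Normalize $(d-1)$-dimensional volume so that $\mathrm{vol}(\Delta_d)=1$, and let

$$\mathcal K_J=\{\lambda\in\Delta_d:\ \langle\lambda,g(x^j)\rangle\ge0\text{ for all }j\le J\}.$$

By (11), $\mathcal K_J\subseteq\widehat{\mathcal K}$ whenever the solver has $J$ columns. So $\lambda^j$ is the centroid of a convex subset of $\Delta_d$ that contains $\mathcal K_{j-1}$. Applying Lemma 14(2) to each coordinate gives $R_j\le d^2$ on $\mathcal K_{j-1}$. Induction on $j$ using (11) then shows that, for $\lambda\in\Delta_d$,

$$U_j(\lambda)\ge2d^2\epsilon_j\ \text{ for all }j\le J\quad\Longrightarrow\quad\lambda\in\mathcal K_J. \tag{12}$$

Suppose that (5) is infeasible with $J\ge1$ columns. Each $U_j$ is linear, so the minimax theorem gives $\lambda^*\in\Delta_d$ with

$$U_j(\lambda^*)>20d^3\epsilon_j+1/K\qquad\text{for all }j\le J.$$

We draw two consequences.

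First, $\lambda^*\in\mathcal K_J$ by (12). Then (11) gives $\langle\lambda^*,g(x^j)\rangle>1/K$ for all $j\le J$. Since $\|g\|_\infty\le1$, the set $\mathcal K_J$ contains $(1-\frac1{2K})\lambda^*+\frac1{2K}\Delta_d$. Hence

$$\mathrm{vol}(\widehat{\mathcal K})\ge\mathrm{vol}(\mathcal K_J)\ge(2K)^{-d}.$$

In particular, the next centroid exists and has positive coordinates.

Second, (12) shows that $\mathcal K_J$ contains $(1-\frac1{10d})\widehat{\mathcal K}+\frac1{10d}\lambda^*$. Hence $\mathrm{vol}(\mathcal K_J)\ge0.9\,\mathrm{vol}(\widehat{\mathcal K})$. This inequality thus holds every time a column is added; for the first column it is trivial.

Now fix $j\le J$. By Lemma 7(1), the function $\lambda\mapsto\langle\lambda,g(x^j)\rangle$ vanishes at the centroid $\lambda^j$. It is not constant, because it is positive at $\lambda^*$. Lemma 14(1), applied to the set $\widehat{\mathcal K}$ from which column $j$ was created, gives

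$$\mathrm{vol}(\mathcal K_j)\le\frac{1-1/e}{0.9}\,\mathrm{vol}(\mathcal K_{j-1})\le0.71\,\mathrm{vol}(\mathcal K_{j-1}).$$

So $0.71^J\ge(2K)^{-d}$, which gives $J\le3d\log(2K)$. Thus $J+1\le d\iota$, and the solver does not abort. ∎

## E Proof of the Regret Bound of Holdout-RVI

### E.1 Proof of Theorem 3

We first analyze the algorithm without truncation. Let $\Gamma=\Lambda^{H-1}$ in (F) and $\Gamma=1$ in (TV).

For each cell $c$, draw in advance two independent i.i.d. sequences $X_c$ and $Y_c$ from $P_c$. Successive training visits read from $X_c$, and successive holdout visits read from $Y_c$. This does not change the law of the interaction.

Each episode's label is independent of its trajectory and of the past, so the labels of successive visits to a cell are independent fair coins. Among the first $t\ge8\iota_A$ visits, at least $t/4$ are holdout visits, except with probability $e^{-\iota_A}$. By a union bound, the algorithm aborts with probability at most $\delta/4$.

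It therefore suffices to analyze the *ideal* algorithm, which reads the first $n_c$ entries of $Y_c$ whether or not they have been observed. The ideal algorithm does not depend on the trajectories of holdout episodes. It uses $Y_c$ only to set $B_c$.

Superscript $k$ denotes a quantity after planning for episode $k$. Let $e_c^k=\min\{1,B_c^k/n_c^k\}$, with $e_c^k=1$ if $n_c^k=0$. Let

$$D_k=\mathbb E\sum_{h<H}e^k_{c_h},$$

where the expectation is over the cells $c_h$ of a nominal trajectory of $\pi^k$ from $s_1^k$.

Work on the event of Lemma 10. When $N_c\ge8\iota_A$, we have $n_c>N_c/8$. The sum of $e_c^k$ over all training visits to all cells is therefore at most

$$\sum_c(8\iota_A+1+8\iota_AB_c^K)\le C\iota_A^3HSA.$$

Episode $k$ contributes a quantity in $[0,H]$ to this sum. Its conditional mean, given the holdout sequences and the earlier training episodes, is $D_k/2$. By Lemma 15, $\sum_kD_k\le C\iota_A^3HSA$, except with probability $\delta/4$. Lemma 12 and Cauchy–Schwarz now give

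$$\mathrm{Regret}(K)\le C\iota_AH\sqrt{\Gamma K\textstyle\sum_kD_k}\le C\iota_A^{5/2}\sqrt{H^3\Gamma SAK}. \tag{13}$$

This proves the bound for (F). The bound on $\Lambda$ is Lemma 6.

In (TV), the operator $\sigma_{i,c}$ is monotone and $(1-\rho_i)$-Lipschitz in the sup norm. Truncating to $H'$ steps therefore lowers the initial value of any policy by an amount in $[0,1/K]$. This changes the regret by at most $1$. Apply (13) to the truncated game, and use $H'\le\iota_AL$. ∎

### E.2 Key Lemmas

**Lemma 10 (Calibration).** *For the ideal algorithm, with probability at least $1-\delta/2$, both of the following hold.*

1. *$\mathrm{dist}_{\bar V^k_{i,h+1}}(\hat P_c^k,P_c)\le2\sqrt{B_c^k/n_c^k}$ for all $k$, all $i$, and all $c=(h,s,a)$ with $n_c^k>0$.*
2. *$\sum_cB_c^K\le40\iota_A^2HSA$.*

*Proof.* Since $\mathrm{dist}\le\pi/2$ and $n_c\le K/4$, a multiplier is doubled only when it is below $K$. Each of the sequences $(B_c^k)_k$ and $(n_c^k)_k$ is therefore nondecreasing, with values in a fixed set of size at most $\iota_A$. Each has at most $(K+1)^{\iota_A}\le e^{\iota_A^2}$ possible paths.

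*The holdout data.* Fix a cell $c$ and a possible path for $B_c$. Consider the modified run in which $B_c$ is forced to follow this path. This run never reads $Y_c$, so its value functions and counts are independent of $Y_c$. Apply Lemma 13, and take a union bound over cells, paths, episodes and agents. Except with probability

$$HSA\cdot e^{\iota_A^2}\cdot Km\cdot2Se^{-B_0}\le\delta/4,$$

every such run satisfies, at its forced cell and whenever $n_c^k>0$,

$$\mathrm{dist}_{\bar V^k_{i,h+1}}(\tilde P_c^k,P_c)\le\sqrt{B_0/n_c^k}. \tag{14}$$

For each $c$, the actual run coincides with the modified run for its own path of $B_c$. So (14) holds for the actual run at every cell. Together with (6), this proves part 1.

*The training data.* Let $M\le HSA$ be the number of cells. A *profile* specifies the paths of all $n_c$ and all $B_c$. There are at most $e^{2\iota_A^2M}$ profiles. Fix one, run the planning recursion with it, and define

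$$Z_c=\max_{k,i}\ n_c^k\,\mathrm{dist}_{\bar V^k_{i,h+1}}(\hat P_c^k,P_c)^2,$$

where terms with $n_c^k=0$ count as zero.

For a fixed profile, $\bar V^k_{i,h+1}$ depends only on the training sequences of steps after $h$. Conditionally on those sequences, the variables $Z_c$ of step $h$ are independent. Integrating the tail bound of Lemma 13 shows that each has conditional expectation $\mathbb Ee^{Z_c/2}\le Km(1+2S)\le e^{\iota_A}$. Integrating out steps $1,2,\dots,H-1$ in this order gives

$$\mathbb E\exp\Big(\tfrac12\sum_cZ_c\Big)\le e^{\iota_AM}.$$

By Markov's inequality and a union bound, $\sum_cZ_c\le8\iota_A^2M$ for all profiles, except with probability $\delta/4$. In particular, this holds for the realized profile.

If $B_c$ is doubled from a value $B$, then the failure of (6), together with (14), gives $\sqrt B<\sqrt{Z_c}+\sqrt{B_0}$. Hence $B_c^K\le4(Z_c+B_0)$. Summing over cells proves part 2. ∎

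**Lemma 11 (One-step error).** *Let $V\in[0,H]^S$ and $F=F_{P_c,V}$. Suppose that $0\le\zeta(F)-\zeta(F^+)\le\epsilon$ on $[0,H)$. Then*

$$0\le\sigma_i(F^+)-\sigma_i(F)\le C\epsilon\log(eH)\sqrt{1+\mathrm{Var}_{P_c}V+H^2\chi_i}+H\epsilon^2 .$$

*Proof.* The lower bound is monotonicity. For the upper bound, take the nonincreasing optimal $w$ of Lemma 5. The difference is at most $\int_0^H\int_{F^+(t)}^{F(t)}w(y)\,dy\,dt$.

Fix $t$, and write $u'=F^+(t)$ and $u=F(t)$; we may assume $u'<u$. The average of $w-1$ over $[u',u]$ is at most its average over $[0,u]$. The latter is at most $\sqrt{\chi_i/u}$ by Cauchy–Schwarz. Hence

$$\int_{u'}^u(w-1)\le2\sqrt{\chi_i}\,(\sqrt u-\sqrt{u'})\le2\epsilon\sqrt{\chi_i}.$$

Taylor's theorem for $\sin^2$ gives $u-u'\le2\epsilon\sqrt{u(1-u)}+\epsilon^2$.

Finally, let $\varsigma^2=1+\mathrm{Var}_{P_c}V$. By Chebyshev's inequality, $\sqrt{F(t)(1-F(t))}\le\min\{1,\varsigma/|t-\mathbb EV|\}$. The integral of this bound over $[0,H]$ is at most $2\varsigma\log(eH)$. Combining the three estimates proves the lemma. ∎

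**Lemma 12 (One episode).** *On the event of Lemma 10, $\mathrm{gap}(\pi^k,s_1^k)\le C\iota_AH\sqrt{\Gamma D_k}$.*

*Proof.* Fix $k$ and $i$, and drop both indices.

*Optimism.* By Lemma 10(1), $F^+$ satisfies the hypothesis of Lemma 11 for $V=\bar V_{h+1}$, with $\epsilon=4\sqrt{B_c/n_c}$. So $\bar Q_h\ge\min\{H,r_h+\sigma_c[\bar V_{h+1}]\}$ at every cell. For any deviation $\pi'$, backward induction and the equilibrium property of $\pi_h(s)$ give

$$V_h^{\pi'}(s)\le\mathbb E_{\pi'_h(s)}\bar Q_h(s,\cdot)\le\bar V_h(s).$$

It therefore suffices to bound $(\bar V_1-V_1^\pi)(s_1)$.

*The local error.* For $c=(h,s,a)$, define

$$b_c=\big(\bar Q_h(s,a)-r_h(s,a)-\sigma_c[\bar V_{h+1}]\big)_+\le H,\qquad v_c=1+\mathrm{Var}_{P_c}\bar V_{h+1}+H^2\chi .$$

Then $b_c\le C\iota_A\sqrt{e_cv_c}+16He_c$. This follows from Lemma 11 if $e_c<1$, and is trivial if $e_c=1$. For nonnegative numbers, $b\le y+y'$ implies $b\le y+\sqrt{by'}$. Hence

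$$b_c\le C\iota_A\sqrt{e_c(v_c+Hb_c)}. \tag{15}$$

*Change of measure.* Let $w_c$ be an optimal weight for $V^\pi_{h+1}$ at $c$. Consider a nominal trajectory of $\pi$, and let $\mathcal F_h$ be generated by $(s_1,a_1,\dots,s_h,a_h)$. Write $b_h,v_h,e_h,w_h$ for the quantities at its cell $c_h$. Let $W_1=1$ and $W_{h+1}=W_hw_h(s_{h+1})$. Then $W$ is a nonnegative supermartingale, and

$$\mathbb E\max_hW_h^2\le4\Gamma,\qquad \chi\sum_{h<H}\mathbb EW_h^2\le\Gamma. \tag{16}$$

In (F), $W$ is a martingale with $\mathbb EW_h^2\le\Lambda^{h-1}$, so (16) follows from Doob's inequality and a geometric sum. In (TV), it follows from $W_h\le1$ and $\mathbb EW_h^2\le(1-\rho_i)^{h-1}$.

Let $\bar q_h=\bar Q_h(s_h,a_h)$ and $\Delta_h=\bar q_h-Q_h^\pi(s_h,a_h)$. Then $\Delta_h\le H$, $\Delta_H=0$, and

$$W_h\Delta_h\le W_hb_h+\mathbb E[W_{h+1}\Delta_{h+1}\mid\mathcal F_h].$$

Let $\tau$ be the first $h<H$ with $\sum_{t\le h}b_t\ge H$, or $\tau=H-1$ if there is none. In both cases, $\Delta_{\tau+1}\le\sum_{h\le\tau}b_h\le2H$. Sum the last display up to $\tau$ and use the supermartingale property of $W$. Then apply (15) and Cauchy–Schwarz. This gives

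$$
(\bar V_1-V_1^\pi)(s_1)\le2\,\mathbb E\sum_{h\le\tau}W_hb_h\le C\iota_A\sqrt{D_k}\,\Big(\mathbb E\sum_{h\le\tau}W_h^2(v_h+Hb_h)\Big)^{1/2}. \tag{17}
$$

*Total variance.* By (16) and the choice of $\tau$,

$$\mathbb E\sum_{h\le\tau}W_h^2(1+b_h)\le12H\Gamma. \tag{18}$$

Writing $\bar V_{h+1}=w_h\bar V_{h+1}+(1-w_h)\bar V_{h+1}$ gives

$$\mathrm{Var}_{P_{c_h}}\bar V_{h+1}\le2\,\mathrm{Var}_{P_{c_h}}(w_h\bar V_{h+1})+2H^2\chi .$$

Let $y_h=\mathbb E_{P_{c_h}}[w_h\bar V_{h+1}]\in[0,H]$. Since $\bar q_h\le1+b_h+y_h$, we have $\bar q_h^2-y_h^2\le2H(1+b_h)$. By Jensen's inequality over the next action,

$$W_h^2\,\mathrm{Var}_{P_{c_h}}(w_h\bar V_{h+1})\le\mathbb E[W_{h+1}^2\bar q_{h+1}^2\mid\mathcal F_h]-W_h^2\bar q_h^2+2HW_h^2(1+b_h).$$

When we sum to $\tau$ and take expectations, the first two terms on the right telescope. By (16) and (18), the total is at most $28H^2\Gamma$. Using (16) and (18) once more for the remaining terms, the expectation in the last factor of (17) is at most $71H^2\Gamma$. This bound does not depend on $i$, so the lemma follows. ∎

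## F Other Technical Lemmas

**Lemma 13.** *Fix $V\in\mathbb R^S$, and let $\hat P$ be the empirical law of $n$ independent draws from $P$. For all $y>0$,*

$$\Pr\big(n\,\mathrm{dist}_V(\hat P,P)^2\ge y\big)\le2Se^{-y}.$$

*Moreover, $\|F_{\hat P,V}-F_{P,V}\|_\infty\le\mathrm{dist}_V(\hat P,P)$.*

*Proof.* By Jensen's inequality,

$$\mathrm{kl}(u,u')\ge-2\log\big(\sqrt{uu'}+\sqrt{(1-u)(1-u')}\big)=-2\log\cos(\zeta(u)-\zeta(u'))\ge(\zeta(u)-\zeta(u'))^2.$$

Apply the two-sided Chernoff bound at each of the at most $S$ values of $V$. The last claim holds because $\sin^2$ is $1$-Lipschitz. ∎

**Lemma 14.** *Let $\mathcal K$ be a convex body of dimension $d-1$ with centroid $o$, and let $\varphi$ be an affine function on it.*

1. *(Grünbaum, 1960.) If $\varphi$ is not constant and $\varphi(o)=0$, then $\mathrm{vol}(\mathcal K\cap\{\varphi\ge0\})\le(1-1/e)\,\mathrm{vol}(\mathcal K)$.*
2. *(Minkowski–Radon.) If $\varphi\ge0$ on $\mathcal K$, then $\max_{\mathcal K}\varphi\le d\,\varphi(o)$.*

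*Proof of part 2.* Let $y$ maximize $\varphi$, and let $t\in[0,1]$. The set $(1-t)y+t\mathcal K$ has relative volume $t^{d-1}$, and $\varphi\ge(1-t)\varphi(y)$ on it. The mean of $\varphi$ over $\mathcal K$ equals $\varphi(o)$, and it is therefore at least $\varphi(y)\int_0^1t^{d-1}dt=\varphi(y)/d$. ∎

**Lemma 15.** *Let $Z_1,\dots,Z_K\in[0,H]$ be adapted to a filtration, and let $\bar Z_k$ be the conditional mean of $Z_k$ given the past. For $y>0$, with probability at least $1-e^{-y}$,*

$$\sum_k\bar Z_k\le2\sum_kZ_k+2Hy.$$

*Proof.* Since $e^{-t}\le1-t/2$ on $[0,1]$, the process $\exp\big(\sum_{j\le k}(\bar Z_j/2-Z_j)/H\big)$ is a supermartingale. Apply Markov's inequality. ∎
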